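# When Adaptivity Helps in Private Fixed-Budget Best Arm Identification: An Exact Threshold for Two Gaussian Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian arms of equal known variance, adaptive sampling cannot improve on the fixed-budget error exponent of uniform sampling. We determine when this remains true under pure $\epsilon$-differential privacy. Over instances with gap at least $\Delta$, uniform sampling is minimax optimal if and only if $\Delta\le\Delta_c(\epsilon)$, and in this range we give the optimal exponent in closed form. The ratio $\Delta_c^2/\epsilon$ tends to $2/\sqrt3$ as $\epsilon\to0$ and to $2$ as $\epsilon\to\infty$. Above the threshold, a two-stage policy beats every non-adaptive policy, and the optimal gain tends to $4/3$ as the gap grows. The results also show how far the transportation exponent $\tau^*$ of Chen, Bian, Wu and Tan [2026] extends beyond Bernoulli rewards. For two Gaussian arms it is strictly too large at every gap and privacy level. For $K$ well-separated arms it tends to $\epsilon/K$, while the optimal adaptive and non-adaptive exponents tend to $\epsilon/(K+1)$ and $\epsilon/(2K)$.

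## 1 Introduction

In fixed-budget best-arm identification (BAI), a learner draws $T$ rewards and then recommends an arm. Its performance is measured by the exponential decay rate of the error probability. Chen et al. [2026] study this problem for Bernoulli arms when the entire transcript must satisfy pure differential privacy (DP). They introduce a transportation exponent $\tau^*$ and show that it bounds the rate of consistent policies whose limiting allocation does not depend on the instance. Their algorithm attains $\tau^*$ for a conditional error probability. They note that this does not settle the unconditional rate, and they propose extending the theory to other reward distributions.

The most favorable test for such an extension is two Gaussian arms of unit variance. Without privacy, uniform sampling attains the transportation exponent $\Delta^2/8$, and no consistent policy does better [Kaufmann et al., 2016]. Any failure of these statements in the private problem is therefore caused by privacy.

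We show that both fail. The likeliest errors of a private policy correspond to reward distributions outside the Gaussian family, which $\tau^*$ does not consider. Privacy also caps the evidence carried by one sample, so at large gaps these errors distort mainly one arm. The data then reveal which arm this is, and the learner can sample it more.

**Contributions.** First, we prove lower bounds for all private policies, without assuming consistency or a limiting allocation. They show that $\tau^*$ cannot be guaranteed for two Gaussian arms at any gap. Second, we find the exact non-adaptive exponent for two arms and the exact set of gaps at which adaptivity improves it. Third, we determine the optimal gain in two regimes. It tends to $2K/(K+1)$ as the gap grows, and for two arms it tends to $4/3$ as $\epsilon\to0$ at every fixed gap $\Delta\ge5$.

## 2 Related Work

**Fixed-budget error exponents.** Without privacy, the best static exponent cannot be attained on all instances for two Bernoulli arms [Degenne, 2023] or for three or more arms [Goldberger, 2026]. Uniform sampling is admissible for two Bernoulli arms [Wang et al., 2024] and inadmissible for three or more Gaussian arms [Imbens et al., 2025]. None of these negative results applies to two Gaussian arms. Our view of batched policies as games on empirical distributions follows Komiyama et al. [2022].

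**Private identification and testing.** Z. Chen et al. [2024] give order-wise bounds for private fixed-budget BAI. The divergence below, and the coupling through an intermediate law, appear in Jourdan and Azize [2025] and Chen et al. [2026]. Jacobsen et al. [2026] identify the same divergence as the optimal growth rate of private e-values. Clipped likelihood ratios go back to Huber [1965], and Canonne et al. [2019] use them for private testing. We know of no earlier exact fixed-budget exponent for private Gaussian bandits.

**Searching with lies.** Feedback raises the tolerable fraction of lies in binary search from $1/4$ to $1/3$ [Berlekamp, 1964; Spencer and Winkler, 1992]. Together with the link between privacy and robustness [Asi et al., 2023], this suggested our large-gap constants and the adversary in Theorem 4.1(c).

## 3 Problem Setting

Arm $i\in[K]$ yields independent rewards with law $N_{\theta_i}$, where $N_m=\mathcal N(m,1)$. For $\Delta>0$, let $\Theta_\Delta\subset\mathbb R^K$ contain the instances whose largest mean exceeds every other mean by at least $\Delta$.

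**Differential privacy.** We use the reward-table model of Chen et al. [2026]. The $n$-th pull of arm $i$ reads entry $x_{i,n}$ of a table $x\in\mathbb R^{K\times T}$. Let $\pi(\omega\mid x)$ be the probability of the transcript $\omega=(A_1,\dots,A_T,A_{\rm out})$. It depends only on the entries read along $\omega$. A policy is $\epsilon$-DP if $\pi(\omega\mid x)\le e^\epsilon\pi(\omega\mid x')$ for every $T$ and $\omega$ whenever $x,x'$ differ in one entry. It is *non-adaptive* if the law of $(A_1,\dots,A_T)$ does not depend on $x$.

**Error exponents.** Define
$$E_\pi(\theta)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\theta(A_{\rm out}\text{ is not best}),\qquad V_K(\Delta)=\sup_{\pi\ \epsilon\text{-DP}}\ \inf_{\theta\in\Theta_\Delta}E_\pi(\theta).$$
Let $S_K(\Delta)$ be the same supremum over non-adaptive policies. In both classes the policy may know $\Delta$.

**Transportation cost.** For a law $Q$ on $\mathbb R$, put
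$$d(Q,m)=\inf_R\{\epsilon\,\mathrm{TV}(Q,R)+\mathrm{KL}(R\|N_m)\}\in[0,\epsilon].$$
The Gaussian counterpart of the exponent of Chen et al. [2026] is
$$\tau^*(\theta)=\sup_\lambda\inf_{\theta'}\sum_i\lambda_i\,d(N_{\theta'_i},\theta_i).$$
Here $\lambda$ ranges over allocations, and $\theta'$ over instances in which the best arm of $\theta$ is not best.

## 4 Lower Bound

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $p(x)=2\Phi(x)-1$ and $h=\epsilon/2$. Set $r(0)=0$ and, for $a>0$,
$$r(a)=-\log Z(a),\qquad Z(a)=e^{-a^2/2}p\!\left(\tfrac ha\right)+e^{h}\Phi\!\left(-\tfrac ha-a\right)+e^{-h}\Phi\!\left(a-\tfrac ha\right).$$
By Lemma A.3, $r(a)$ is the cost of making one arm ambiguous between two means at distance $2a$. Define
$$\sigma(\Delta)=\tfrac12\min\{r(a)+r(b):0\le a\le b,\ a+b=\Delta\}\le r(\Delta/2).$$
We call a minimizer $(a,b)$ an *optimal split*.

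**Theorem 4.1 (Lower Bound).** *For all $\epsilon,\Delta>0$ and $K\ge2$:*

*(a) Every two-armed $\epsilon$-DP policy has exponent at most $r(\Delta/2)$ on one of the instances $\pm(\Delta/2,-\Delta/2)$.*

*(b) $S_2(\Delta)\le\sigma(\Delta)$ and $S_K(\Delta)\le\epsilon/(2K)$.*

*(c) $V_K(\Delta)\le\epsilon/(K+1)$ and $V_2(\Delta)\le\epsilon p(\Delta)/3$.*

**Proposition 4.2.** *If $\theta\in\Theta_\Delta$, then $2r(\Delta/2)/K<\tau^*(\theta)\le\epsilon/K$.*

Both are proved in Appendix B. Together they show that no private policy attains $\tau^*$ on both labelings of a two-armed Gaussian instance.

**Remark.** Applying $\Phi$ to every reward preserves privacy, the divergences and the order of the means. All our results therefore also hold for a one-parameter family of rewards in $[0,1]$, with alternatives taken in that family.

## 5 Methodology: Policies from Private Histograms

A *design* consists of a fixed finite number of batches with budget fractions $\nu_s>0$ summing to one. Batch $s$ pulls one arm $J_s$ and produces a probability density $Q_s$. The arm $J_s$ is a function of the earlier densities, and the recommendation is a function of all of them. The *loss* of an instance is
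$$L(\theta)=\sum_s\nu_s\,d(Q_s,\theta_{J_s}).$$

**Private densities.** Divide $[-\log T,\log T]$ into $\lceil\sqrt T\rceil$ equal cells, and let its complement be one more cell. Batch $s$ runs as follows.

1. Draw $n=\lfloor\nu_sT\rfloor$ rewards and compute their cell frequencies $H$.
2. Draw an integer vector $\xi$ with zero sum, with probability proportional to $e^{-h\|\xi\|_1}$.
3. Let $q$ be the positive part of $H+\xi/n$, normalized to sum to one.
4. Spread the mass $q_j$ uniformly over cell $j$, using any fixed density on the outer cell. The result is $Q_s$.

Pulls left over from rounding go to arm 1 and are ignored. Step 2 is a lattice version of the $K$-norm mechanism [Hardt and Talwar, 2010].

**Theorem 5.1 (Privacy and Concentration).** *Every design gives an $\epsilon$-DP policy. For every $\theta\in\mathbb R^K$ and $W\ge0$, it satisfies $\mathbb P_\theta(L(\theta)\ge W)\le e^{-WT+o(T)}$.*

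The proof is in Appendix C.

**Final recommendation.** Call $\theta,\theta'\in\Theta_\Delta$ an *opposite pair* if their best arms differ. Unless stated otherwise, we recommend the arm $i$ that minimizes $\inf\{L(\theta):\theta\in\Theta_\Delta,\ i\text{ is best}\}$. Suppose that, whatever densities occur,
$$\max\{L(\theta),L(\theta')\}\ge W\quad\text{for every opposite pair.}\tag{1}$$
An error under $\theta\in\Theta_\Delta$ then forces $L(\theta)\ge W$. By Theorem 5.1, the policy has exponent at least $W$ on $\Theta_\Delta$.

## 6 Upper Bound

**Theorem 6.1 (Exact Threshold).** *For all $\epsilon,\Delta>0$, we have $S_2(\Delta)=\sigma(\Delta)$, attained by uniform sampling. Let $\Delta_c=\sup\{\Delta:\sigma(\Delta)=r(\Delta/2)\}$. Then*
$$V_2(\Delta)=S_2(\Delta)=r(\Delta/2)\ \text{ if }\Delta\le\Delta_c,\qquad V_2(\Delta)>S_2(\Delta)\ \text{ if }\Delta>\Delta_c.$$
*The strict improvement needs only one adaptive decision. Moreover, $\frac12\sqrt\epsilon<\Delta_c<2\sqrt\epsilon$, and*
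$$\lim_{\epsilon\to0}\frac{\Delta_c^2}{\epsilon}=\frac2{\sqrt3},\qquad\lim_{\epsilon\to\infty}\frac{\Delta_c^2}{\epsilon}=2.$$

**Theorem 6.2 (Optimal Gain).**

*(a) For every $K\ge2$ and $\epsilon>0$, one two-stage policy has exponent at least $2r(\Delta/4)/(K+1)$ on $\Theta_\Delta$ for all $\Delta$ simultaneously. As $\Delta\to\infty$,*
$$V_K(\Delta)\to\frac{\epsilon}{K+1},\qquad S_K(\Delta)\to\frac{\epsilon}{2K}.$$

*(b) For every $\Delta\ge5$, as $\epsilon\to0$,*
$$\frac{V_2(\Delta)}\epsilon\to\frac{2\Phi(\Delta)-1}{3},\qquad\frac{S_2(\Delta)}\epsilon\to\frac{2\Phi(\Delta)-1}{4}.$$

**Comparison with known privacy regimes.** The two-armed hardness $\Delta^{-2}+(\epsilon\Delta)^{-1}$ of Z. Chen et al. [2024] changes regime at $\Delta\asymp\epsilon$. Theorem 6.1 identifies a second transition, at $\Delta\asymp\sqrt\epsilon$. Between the two scales, privacy dominates the exponent but uniform sampling remains exactly optimal.

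**Proof sketch.** The function $r$ is first convex and then concave. Above $\Delta_c$, every optimal split is unbalanced, so each hardest opposite pair is far apart on one arm and close on the other. Extra samples on the first of these arms raise the cost of the pair. This helps only if the learner can tell which arm that is. We show that every unbalanced optimal split satisfies $ab<\epsilon$. We also show that, when $ab\le\epsilon$, no law is a cheapest midpoint both for two means at distance $2a$ and for two means at distance $2b$. The data therefore cannot be hardest in both directions at once. The proofs are in Appendix D.

## 7 Conclusion

For two Gaussian arms, privacy makes the transportation exponent unattainable, and it makes adaptivity useful exactly above a gap of order $\sqrt\epsilon$. Above this threshold we have determined $V_2$ only in the two limits of Theorem 6.2, and its value at other parameters remains open. Except in Theorem 6.2(a), our policies use $\Delta$. We have not optimized their running time or their subexponential error factors.

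## A Properties of the Privacy-Aware Divergence

### A.1 Optimal splits

**Lemma A.1.**

*(i) The function $r$ increases strictly from $0$ to $h$, with $r'(0)=0$ and $0\le\min\{a^2/2,h\}-r(a)\le\log2$. The function $\kappa(a)=e^{r(a)-a^2/2}$ decreases strictly from $\kappa(0)=1$.*

*(ii) There is $a_0$ with $\epsilon/(2\sqrt3)<a_0^2<\epsilon$ such that $r''>0$ on $(0,a_0)$ and $r''<0$ on $(a_0,\infty)$.*

*(iii) If $0<a<b$ and $r'(a)=r'(b)$, then $ab<\epsilon$.*

*Proof.* Write $k=h/a$. Since $e^{\pm h}\varphi(k\pm a)=e^{-a^2/2}\varphi(k)$, differentiation gives
$$Z'(a)=-ae^{-a^2/2}p(k).$$
Also $Z(0+)=1$ and $Z(\infty)=e^{-h}$. Integrating from $a$ to infinity gives $e^{-h}<Z(a)\le e^{-h}+e^{-a^2/2}$. Next,
$$e^{a^2/2}Z(a)=p(k)+B,\qquad B=2\int_0^\infty\varphi(k+u)\cosh(au)\,du>1-p(k).$$
With $w=B/(p(k)+B)$, we get $r'(a)=a(1-w)$ and $(\log\kappa)'=-aw$. This proves (i).

Logarithmic differentiation of $r'=-Z'/Z$ gives
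$$g(a):=\frac{ar''(a)}{r'(a)}=\eta(k)-a^2w,\qquad \eta(k):=1-\frac{2k\varphi(k)}{p(k)}=\frac{\int_0^kt^2\varphi(t)\,dt}{\int_0^k\varphi(t)\,dt}.$$
The function $\eta$ is increasing. Since $\varphi$ decreases on $[0,k]$,
$$\tfrac13k^2e^{-k^2/2}<\eta(k)\le\tfrac13k^2.$$
As $a$ increases, $k$ and $p(k)$ decrease while $B$ increases. Hence $w$ increases and $g$ is strictly decreasing.

Suppose $a^2\le h/\sqrt3$, so that $a^2\le k^2/3$. Then $\cosh(au)\le e^{ku}$ gives $w\le B\le e^{-k^2/2}$, and so $g(a)>0$.

Suppose instead that $a^2\ge\epsilon$, so that $k\le a/2$. Then $B\ge e^{a^2/2-h}\Phi(a-k)\ge\Phi(k)\ge p(k)$, and so $w\ge1/2$. Therefore
$$g(a)\le\frac{a^2}{12}-\frac{a^2}2<0,\qquad g(\epsilon/a)\le\eta(a/2)\le\frac{a^2}{12}.\tag{2}$$
This proves (ii).

For (iii), suppose $a<b$ and $ab\ge\epsilon$. Then $b>\sqrt\epsilon$, and (2) gives
$$\log\frac{r'(b)}{r'(\epsilon/b)}=\int_{\sqrt\epsilon}^b\big(g(t)+g(\epsilon/t)\big)\frac{dt}t<0.$$
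If $a\le a_0$, then $r'(a)\ge r'(\epsilon/b)>r'(b)$. If $a>a_0$, then $r'(a)>r'(b)$ by (ii). ∎

Since $r'(0)=0<r'(\Delta)$, every optimal split has $a>0$ and $r'(a)=r'(b)$. Thus every unbalanced optimal split satisfies
$$0<a<a_0<b,\qquad ab<\epsilon.\tag{3}$$

**Lemma A.2.** *We have $\sigma(\Delta)<r(\Delta/2)$ exactly when $\Delta>\Delta_c$. The bounds and limits for $\Delta_c$ in Theorem 6.1 hold.*

*Proof.* The function $G(\Delta)=r(\Delta/2)-\sigma(\Delta)$ is continuous and nonnegative. By Lemma A.1(ii), it vanishes for $\Delta\le a_0$ and is positive for $\Delta>2a_0$.

Suppose $G(\Delta)>0$, and let $(a,b)$ be an optimal split. Then $r'(\Delta/2)>r'(a)=r'(b)$. Using the split $(a+t,b+t)$ gives $G(\Delta+2t)>G(\Delta)$ for small $t>0$. So $G$ cannot return to zero after becoming positive, since it would have a positive maximum on the intervening interval. Hence $\{G>0\}=(\Delta_c,\infty)$ and $a_0\le\Delta_c\le2a_0$. This gives the stated bounds.

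*The limit $\epsilon\to0$.* Locally uniformly in $t>0$,
$$g(t\sqrt h)/h\to1/(3t^2)-t^2,$$
because $k\to0$, $\eta(k)\sim k^2/3$ and $w\to1$. Thus $a_0/\sqrt h\to3^{-1/4}$.

Take an optimal split $(a,b)$ of $\Delta_c+h$. It satisfies (3) and $\int_a^bg(t)\,dt/t=0$. Since $b=O(\sqrt h)$, the negative part of this integral is $O(h)$. The positive part is at least $g(a_0/2)\log(a_0/2a)$, and $g(a_0/2)$ is of order $h$. So $a/\sqrt h$ stays away from zero.

Every limit point $(\alpha,\beta)$ of $(a,b)/\sqrt h$ therefore satisfies $0<\alpha\le3^{-1/4}\le\beta$ and
$$(\beta^2-\alpha^2)\Big(\frac1{6\alpha^2\beta^2}-\frac12\Big)=0.$$
Hence $\alpha\beta=3^{-1/2}$ and $\alpha+\beta\ge2\cdot3^{-1/4}$. Together with $\Delta_c\le2a_0$, this gives $\Delta_c^2/h\to4/\sqrt3$.

*The limit $\epsilon\to\infty$.* Fix $\gamma\in(0,1)$ and let $h$ be large. If $\Delta^2=4h(1+\gamma)$, then Lemma A.1(i) gives $r(\Delta/2)>h/2>r(\Delta)/2\ge\sigma(\Delta)$.

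Now let $\Delta^2=4h(1-\gamma)$. At $a^2=2h(1-\gamma/2)$ we have $k^2\ge h/2$, and $w\le B\le1-p(k)+e^{a^2/2-h}$ is exponentially small in $h$. So $g(a)\to1$, and $a_0^2>2h(1-\gamma/2)$. An unbalanced optimal split would then give
$$\sigma(\Delta)\ge r(a_0)/2>\Delta^2/8\ge r(\Delta/2),$$
which is impossible. Hence $\Delta_c^2/h\to4$. ∎

### A.2 Midpoints

Define the *excess* of a law $Q$ by
$$e(Q;a,c)=d(Q,c-a)+d(Q,c+a)-2r(a).$$
For $t\in\mathbb R$, let $I_{a,c}(t)$ be the closed interval with endpoints
$$\kappa(a)\,\varphi(t-c)\exp\{\pm(a|t-c|-h)_+\}.$$
It is a single point on the *window* $|t-c|<h/a$.

**Lemma A.3.** *The excess $e=e(Q;a,c)$ is nonnegative. For $a>0$, there is a law $M_{a,c}$ with $d(M_{a,c},c\pm a)=r(a)$, and every density $Q$ satisfies*
$$\int\operatorname{dist}\big(Q(t),I_{a,c}(t)\big)\,dt\le e/\epsilon+2\sqrt e.\tag{4}$$

*Proof.* The case $a=0$ is trivial. Let $f(t)$ be $a(t-c)$ clipped to $[-h,h]$, and put
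$$R^\pm(t)=\varphi(t-c\mp a)e^{\mp f(t)}/Z(a).$$
These are probability densities, and their values are the endpoints of $I_{a,c}(t)$. Write $Rf=\int f\,dR$. Every law $R$ satisfies
$$\mathrm{KL}(R\|N_{c\pm a})=\mathrm{KL}(R\|R^\pm)\mp Rf+r(a).$$
Take intermediate laws $R$ for $d(Q,c-a)$ and $R'$ for $d(Q,c+a)$. Since $Rf-R'f\ge-\epsilon\,\mathrm{TV}(R,R')$, their total cost minus $2r(a)$ is at least
$$\mathrm{KL}(R\|R^-)+\mathrm{KL}(R'\|R^+)+\epsilon\big[\mathrm{TV}(Q,R)+\mathrm{TV}(Q,R')-\mathrm{TV}(R,R')\big].$$
All three terms are nonnegative, so $e\ge0$.

For $\zeta>e$, choose $R,R'$ making this expression less than $\zeta$. Pinsker's inequality gives $\mathrm{TV}(R,R^-)+\mathrm{TV}(R',R^+)\le\sqrt\zeta$. Hence
$$\mathrm{TV}(Q,R^-)+\mathrm{TV}(Q,R^+)-\mathrm{TV}(R^-,R^+)\le\zeta/\epsilon+2\sqrt\zeta.$$
The left side is the integral in (4). Let $\zeta\downarrow e$.

Finally, let $M_{a,c}=(R^++R^-)/2$. Wherever $R^+\ne R^-$, we have $f=h\operatorname{sign}(R^+-R^-)$. By symmetry, $R^+f=-R^-f=h\,\mathrm{TV}(R^+,R^-)$. The intermediate law $R^\pm$ therefore gives $d(M_{a,c},c\pm a)\le r(a)$. Equality follows from $e\ge0$. ∎

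**Lemma A.4 (No Common Midpoint).** *Let $a_j\to a$ and $b_j\to b$, where $0<a<b$ and $ab\le\epsilon$. There are no densities $Q_j$ and centers $c_j,c'_j$ for which both $e(Q_j;a_j,c_j)$ and $e(Q_j;b_j,c'_j)$ tend to zero.*

*Proof.* Suppose they exist. After translating, reflecting and passing to a subsequence, assume $c_j=0$ and $c'_j\to D\in[0,\infty]$. By (4),
$$\int\operatorname{dist}\big(I_{a_j,0}(t),I_{b_j,c'_j}(t)\big)\,dt\to0.$$
If $D=\infty$, the second interval tends to $\{0\}$ for every $t$, contradicting Fatou's lemma. So $D$ is finite. By Fatou's lemma and continuity, $I_{a,0}(t)$ meets $I_{b,D}(t)$ for every $t$. Taking logarithms gives
$$|C+D^2/2-Dt|\le(a|t|-h)_++(b|t-D|-h)_+\quad\text{for all }t,\tag{5}$$
where $C=\log(\kappa(a)/\kappa(b))$. Lemma A.1(i) gives $0<C<(b^2-a^2)/2$.

If the two windows overlapped, the left side of (5) would vanish on an interval. This would force $D=C=0$. Hence $D-h/b\ge h/a$.

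At $t_\pm=D\pm h/b$, the right side of (5) is therefore $at_\pm-h$. Adding the two inequalities and using the triangle inequality gives $2Dh/b\le2aD-2h$, that is,
$$D(ab-h)\ge hb.$$
Since $ab-h\le h$, we obtain $D\ge b$. The inequality at $t_+$ also gives
$$\frac{(D-a)^2}2+\frac{(D-a)h}b+h\le C+\frac{a^2}2<\frac{b^2}2.$$
The left side increases in $D$ for $D\ge b$. At $D=b$ it equals
$$\frac{b^2}2+(2h-ab)\Big(1-\frac a{2b}\Big)\ge\frac{b^2}2,$$
a contradiction. ∎

## B Proof of Lower Bound

Let $T_i$ be the number of pulls of arm $i$. We use a pathwise form of the coupling argument cited in Section 2.

**Lemma B.1.** *Run an $\epsilon$-DP policy on independent entries $x_{i,n}\sim P_{i,n}$, whose laws belong to a finite set independent of $T$. Fix $\theta$. Suppose that, along a sequence of budgets, a set $F$ of transcripts has probability bounded away from zero. Suppose also that every transcript in $F$ is an error for $\theta$ and satisfies*
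$$\sum_i\sum_{n\le T_i}d(P_{i,n},\theta_i)\le CT+O(1).$$
*Then $E_\pi(\theta)\le C$.*

*Proof.* Fix $\gamma>0$. For each pair $(P_{i,n},\theta_i)$, choose an intermediate law $R_{i,n}$ within $\gamma$ of the infimum defining $d$, using the same choice for equal pairs. Couple $x_{i,n}$ maximally with $x'_{i,n}\sim R_{i,n}$, independently across entries. Put
$$Y_{i,n}=\epsilon\mathbf 1\{x_{i,n}\ne x'_{i,n}\}+\log\frac{dR_{i,n}}{dN_{\theta_i}}(x'_{i,n}).$$
These variables are integrable, with means at most $d(P_{i,n},\theta_i)+\gamma$. For a fixed transcript $\omega$, change measure and apply group privacy on the entries that it reads. This gives
$$\mathbb P_\theta(\omega)\ge\mathbb E\Big[\pi(\omega\mid x)\exp\Big(-\sum_i\sum_{n\le T_i(\omega)}Y_{i,n}\Big)\Big].$$
Only finitely many laws occur. By the strong law of large numbers, the largest deviation of a row's partial sums from their means is $o(T)$ in probability. Summing over $\omega\in F$ gives $\mathbb P_\theta(F)\ge e^{-(C+\gamma)T-o(T)}$ along the sequence. Let $\gamma\downarrow0$. ∎

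Suppose an event has probability bounded away from zero and satisfies the cost bound for both members of an opposite pair. Splitting it by the recommendation shows that one member has exponent at most $C$. We use Lemma B.1 in this form, passing to subsequences to fix finite choices.

**Proof of Theorem 4.1.** (a) Draw both rows from $M_{\Delta/2,0}$. Every pull costs $r(\Delta/2)$ under both instances.

(b) For a non-adaptive policy, the law of the counts does not depend on the table. For $K=2$, we may assume that $T_1\le T/2$ with probability at least $1/2$. Take an optimal split $(a,b)$ and the opposite pair $\pm(b,-a)$. Draw row 1 from $M_{b,0}$ and row 2 from $M_{a,0}$. On this event, both costs equal $T_1r(b)+T_2r(a)\le T\sigma(\Delta)$.

For general $K$, let $\theta^0=(-\Delta,-2\Delta,\dots,-K\Delta)$. Obtain $\theta^i$ by changing coordinate $i$ to $0$ if $i\ge2$, and to $-(K+1)\Delta$ if $i=1$. Each $(\theta^0,\theta^i)$ is an opposite pair. Some arm $i$ has $T_i\le T/K$ with probability at least $1/K$. Draw its row from the midpoint law of its two candidate means, and draw the other rows as in $\theta^0$. On this event, both costs are at most $hT/K$.

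(c) Let $n=\lfloor T/(K+1)\rfloor$. Let $F_i$ be the event that arm $i$ is not pulled for the $(n+1)$-th time before every other arm has been pulled $n$ times. These events cover all transcripts: take an arm that never reaches $n+1$ pulls, or else the last arm to do so. So $\mathbb P_{\theta^0}(F_i)\ge1/K$ for some $i$.

Draw the table as in $\theta^0$, except that the entries of row $i$ after the first $n$ are drawn as in $\theta^i$. The event $F_i$ is decided before any changed entry is read, so its probability is unchanged.

At most $n$ of the entries read have a law different from that under $\theta^i$. On $F_i$, at most $T-Kn$ have a law different from that under $\theta^0$. Both numbers are $T/(K+1)+O(1)$, and each such entry costs at most $\epsilon$. For $K=2$, it costs at most $\epsilon\,\mathrm{TV}(N_0,N_{2\Delta})=\epsilon p(\Delta)$. ∎

**Proof of Proposition 4.2.** Changing only an arm with $\lambda_i\le1/K$ gives the upper bound.

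For the lower bound, take $\lambda$ uniform and let arm 1 be best. Every alternative has an arm $j\ne1$ with $s=\theta'_j-\theta'_1\ge0$. By translation invariance and Lemma A.3,
$$d(N_{\theta'_1},\theta_1)+d(N_{\theta'_j},\theta_j)=d(N_{\theta'_1},\theta_1)+d(N_{\theta'_1},\theta_j-s)\ge2r(a),$$
where $a=(\theta_1-\theta_j+s)/2\ge\Delta/2$.

If these sums approached $2r(\Delta/2)$, we would have Gaussian densities with excess tending to zero and $a\to\Delta/2$. Center each pair of means at zero. Along a subsequence, the densities converge pointwise to a unit-variance Gaussian density or to zero. By (4) and Fatou's lemma, the limit equals $\kappa(\Delta/2)\varphi$ on an interval. This is impossible because $0<\kappa(\Delta/2)<1$. ∎

## C Privacy and Concentration Analysis

**Proof of Theorem 5.1.** Changing one reward changes the count vector of its batch by a zero-sum integer vector of $\ell_1$-norm at most two. The probability of each noisy count vector thus changes by a factor of at most $e^{2h}=e^\epsilon$. Once all noisy count vectors are fixed, the batches read fixed, disjoint entries. Only one factor of their joint probability can change, and the transcript is a function of these vectors. This proves privacy.

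Consider a batch of $n$ rewards from $N_m$, with $m$ fixed, and let $P$ be the vector of cell probabilities. The vector $H+\xi/n$ sums to one, so $q\le(H+\xi/n)_+$. Hence
$$\mathrm{TV}(q,H)=\sum_j(q_j-H_j)_+\le\|\xi\|_1/(2n).$$
Use the intermediate law $R=\sum_jH_j\,N_m(\cdot\mid\text{cell }j)$, for which $\mathrm{KL}(R\|N_m)=\mathrm{KL}(H\|P)$.

On each inner cell, the log-density of $N_m$ varies by $O(\log^2T/\sqrt T)$. Its conditional law is therefore within $o(1)$ of uniform in total variation. For the outer cell, data processing gives
$$H_{\rm out}\log(1/P_{\rm out})\le\mathrm{KL}(H\|P)+\log2,$$
and $P_{\rm out}\to0$. Combining these bounds,
$$d(Q,m)\le h\|\xi\|_1/n+(1+o(1))\,\mathrm{KL}(H\|P)+o(1),$$
where the $o(1)$ terms are deterministic.

There are $O(\sqrt T)$ cells, so $H$ takes $e^{o(T)}$ values. Each has probability at most $e^{-n\mathrm{KL}(H\|P)}$, which gives $\mathbb E\,e^{n\mathrm{KL}(H\|P)}\le e^{o(T)}$. For fixed $\gamma\in(0,1)$,
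$$\mathbb E\,e^{(1-\gamma)h\|\xi\|_1}\le\Big(\sum_{z\in\mathbb Z}e^{-\gamma h|z|}\Big)^{O(\sqrt T)}=e^{o(T)}.$$
By independence, $\mathbb E\,e^{(1-\gamma)n\,d(Q,m)}\le e^{o(T)}$. Apply this conditionally to each batch. Since $d\le\epsilon$, rounding contributes only a constant factor, and so $\mathbb E_\theta\,e^{(1-\gamma)TL(\theta)}\le e^{o(T)}$. Use Markov's inequality and let $\gamma\downarrow0$. ∎

## D Proof of Upper Bound

### D.1 Proof of Theorem 6.1

For an opposite pair, put $z_i=|\theta_i-\theta'_i|/2$, so that $z_1+z_2\ge\Delta$. Given densities $Q=(Q_1,Q_2)$, let $L_Q(\theta)=\frac12\sum_id(Q_i,\theta_i)$. Lemma A.3 gives
$$\max\{L_Q(\theta),L_Q(\theta')\}\ge\frac{L_Q(\theta)+L_Q(\theta')}2\ge\frac{r(z_1)+r(z_2)}2\ge\sigma(\Delta).\tag{6}$$
By (1), uniform sampling attains $\sigma(\Delta)$. Theorem 4.1(a,b) and Lemma A.2 now give every claim except the strict improvement. Fix $\Delta>\Delta_c$ and write $\sigma=\sigma(\Delta)$.

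**Step 1: the data identify a direction.** Say that an opposite pair has *type $i$* if $z_i\ge z_{3-i}$. Let $U_i(Q)$ be the infimum of the left side of (6) over pairs of type $i$. We claim that
$$U:=\inf_Q\max\{U_1(Q),U_2(Q)\}>\sigma.\tag{7}$$
Otherwise, there is a sequence of $Q$, each with one pair of each type, along which the left side of (6) tends to $\sigma$ for both pairs. For both pairs, the excess on each arm then tends to zero, and $r(z_1)+r(z_2)\to2\sigma$.

Since $2\sigma\le r(\Delta)<h$, the $z_i$ stay bounded. Along a subsequence, $(z_1,z_2)$ tends to $(b,a)$ for the type-1 pairs and to $(a',b')$ for the type-2 pairs. As $r$ is strictly increasing, $(a,b)$ and $(a',b')$ are optimal splits. They are unbalanced because $\Delta>\Delta_c$. By (3),
$$0<a,a'<\Delta/2<b,b',\qquad ab<\epsilon,\qquad a'b'<\epsilon.$$
If $a'\le a$, then $a'b<\epsilon$, and the densities of arm 1 contradict Lemma A.4. Otherwise $ab'<\epsilon$, and the densities of arm 2 do. This proves (7).

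**Step 2: the policy.** Choose $\beta>0$ with $(1-\beta)U>\sigma$. Give each arm a fraction $(1-\beta)/2$ of the budget, obtaining $Q$. Give the remaining fraction $\beta$ to an arm $J$ minimizing $U_J(Q)$.

For a pair of type $3-J$, the larger loss is at least $(1-\beta)U>\sigma$. For a pair of type $J$, put $b=z_J$ and $a=z_{3-J}$. The larger loss is at least
$$\frac{1-\beta}2r(a)+\frac{1+\beta}2r(b)=\frac{r(a)+r(b)}2+\frac\beta2\big(r(b)-r(a)\big).$$
By monotonicity, this is minimized on the compact set $\{0\le a\le b,\ a+b=\Delta\}$. It could equal $\sigma$ only at a balanced optimal split, and there is none. Thus (1) holds with some $W>\sigma$. ∎

### D.2 Proof of Theorem 6.2

For a density $Q$, the map $m\mapsto d(Q,m)$ is continuous, because $d$ is Lipschitz in $Q$ for total variation and translation is continuous in $L^1$. It tends to its upper bound $\epsilon$ as $|m|\to\infty$, because laws with $\mathrm{KL}(R\|N_m)\le\epsilon$ have vanishing mass on any fixed compact set. Hence all minima over $m$ below are attained.

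**Part (a).** Let $\nu=1/(K+1)$, and give each arm a fraction $\nu$. Give the last fraction $\nu$ to an arm $J$ maximizing $\min_md(Q_J,m)$. This is the arm whose density looks least Gaussian. Let $\hat\theta$ minimize $L$ over $\mathbb R^K$, and recommend an arm with the largest $\hat\theta_i$.

An error under $\theta\in\Theta_\Delta$ forces $|\hat\theta_i-\theta_i|\ge\Delta/2$ for some $i$.

If $i=J$, then by Lemma A.3 the losses of $\theta_i$ and $\hat\theta_i$ on the two batches of that arm sum to at least $4\nu r(\Delta/4)$. The loss of $\theta_i$ is the larger one, so $L(\theta)\ge2\nu r(\Delta/4)$.

If $i\ne J$, then $d(Q_J,\theta_J)\ge d(Q_i,\hat\theta_i)$ by the choice of $J$. Hence
$$L(\theta)\ge\nu\big[d(Q_i,\theta_i)+d(Q_i,\hat\theta_i)\big]\ge2\nu r(\Delta/4).$$
Theorem 5.1 gives the stated exponent.

The members of an opposite pair differ by at least $\Delta$ in some coordinate. So uniform sampling satisfies (1) with $W=r(\Delta/2)/K$. Both limits now follow from $r(\infty)=\epsilon/2$ and Theorem 4.1.

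**Part (b).** For fixed $a>0$, expansion gives $Z(a)=1-hp(a)+O(h^2)$, so $r(a)/h\to p(a)$. These functions increase from zero to one and $p$ is continuous. Hence
$$\zeta_\epsilon:=\sup_a|r(a)/h-p(a)|\to0.$$
Since $p$ is concave on $[0,\infty)$, we get $\sigma(\Delta)/\epsilon\to p(\Delta)/4$. By Theorem 4.1(c), it remains to bound $V_2$ from below.

In this proof, compute losses with $\bar d=(d/\epsilon+\zeta_\epsilon)/p(\Delta)$ in place of $d$. Lemma A.3 gives
$$\bar d(Q,m)+\bar d(Q,m')\ge\psi(|m-m'|),\qquad\psi(x):=\min\{1,p(x/2)/p(\Delta)\}.\tag{8}$$
For $u\ge0$, let $\delta(u)=1-\psi(\max\{\Delta/2,\,2\Delta-2u\})$. Then
$$\psi(u)\ge4\delta(u).\tag{9}$$
Indeed, $\psi(u)+4\psi(2\Delta-2u)$ is concave on $[0,3\Delta/4]$. It equals $4$ at zero, and at the other endpoint it is at least $p(15/8)+4p(5/4)>0.93+4(0.78)>4$. Larger $u$ follow by monotonicity.

*The design.* Give each arm one third of the budget. Divide the rest into $M$ batches of size $\nu=1/(3M)$. Give each of these batches to an arm minimizing $n_i-2\ell_i$. Here $n_i$ is the fraction that arm $i$ has received so far, and $\ell_i$ is the minimum over $m$ of its accumulated loss.

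Take an opposite pair. By symmetry, assume its distances on arms 1 and 2 are $v\ge x$. Then $v+x\ge2\Delta$ and $v\ge\Delta$. Let $\Sigma$ be the sum of its two final losses. We show that one loss is at least $1/3$ or that $\Sigma\ge2/3-\nu$.

If arm 2 receives none of the last $M$ batches, (8) and (9) give $\Sigma\ge\frac23(1-\delta(x))+\frac13\psi(x)\ge\frac23$.

Otherwise, evaluate $n_i$ and $\ell_i$ just before the last batch of arm 2. Then $n_1,n_2\ge1/3$ and
$$\ell_2-\ell_1\ge(n_2-n_1)/2.$$
Let $y\le z$ be the distances from a minimizer defining $\ell_1$ to the pair's two means on arm 1, so that $y+z\ge v$. Put $u=\max\{x,y\}$ and $\delta=\delta(u)\le1/4$. Both $v$ and $z$ are at least $\max\{\Delta/2,2\Delta-2u\}$, so $\psi(v),\psi(z)\ge1-\delta$.

By (8), the instance at distance $z$ already has loss at least
$$n_1\psi(z)-\ell_1+\ell_2\ge\tfrac12\big(n_1(1-2\delta)+n_2\big).$$
If the right side is at least $1/3$, we are done. Otherwise $n_2<(1+2\delta)/3$ and $n_1(1-2\delta)<1/3$.

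If $u=x$, apply (8) to the pair on every batch:
$$\Sigma+\nu\ge(1-n_2)(1-\delta)+n_2\psi(x)\ge\tfrac23(1-\delta)^2+\tfrac43\delta\ge\tfrac23.$$
If $u=y$, compare both instances with the minimizer on the earlier batches, and with each other on the later batches of arm 1:
$$\begin{aligned}\Sigma+\nu&\ge n_1\big(\psi(y)+\psi(z)\big)+2(\ell_2-\ell_1)+(1-n_1-n_2)(1-\delta)\\&\ge1-n_1(1-4\delta)-\delta(1-n_2)\\&\ge1-\tfrac13(1-2\delta)-\tfrac23\delta=\tfrac23.\end{aligned}$$
The last inequality uses $1-4\delta\le(1-2\delta)^2$.

In the original units, (1) therefore holds with $W=\epsilon\,[\,p(\Delta)(1/3-\nu/2)-\zeta_\epsilon\,]$. Let $\epsilon\to0$ and then $M\to\infty$. ∎
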